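# Conductance, Shot Noise and the Inverse Problem for Large Deviations in Chaotic Cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a chaotic cavity with two identical $N$-channel leads, the large-$N$ rate functions of the conductance and of the shot noise are rescaled copies of each other, with a Gaussian core between two exact power-law tails. We ask which other linear statistics $\sum_i f(T_i)$ behave in this way, and what a rate function reveals about $f$. We find all polynomials $f$ with an exact power-law tail, and prove that the only ones with two such tails are, up to affine changes, the Chebyshev polynomials. Conductance and shot noise are the first two. Every continuous monotone $f$ that is convex or concave, including the conductance, is determined by its rate function among all continuous statistics, up to $T\to1-T$. For continuous $f$ we also determine which shapes a rate function can approximate, and the sharp bound on the extent of an exactly Gaussian core.

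---

Transport through a chaotic cavity with two identical leads of $N$ channels is governed by the eigenvalues $T_1,\dots,T_N\in[0,1]$ of $tt^\dagger$, where $t$ is the transmission block of the scattering matrix [1]. Most observables are linear statistics $\mathcal A_f=\sum_i f(T_i)$. The conductance $G$ corresponds to $f=T$, the shot noise $P$ to $f=T(1-T)$, and the higher cumulants of the current to polynomials of higher degree.

In random matrix theory the $T_i$ have a joint density proportional to $\prod_{i<j}|T_i-T_j|^\beta\prod_iT_i^{\beta/2-1}$. For continuous $f$, the variable $\mathcal A_f/N$ then obeys a large deviation principle [2] with speed $\beta N^2/2$ and convex rate function

$$\Psi_f(x)=\inf\Big\{I[\varrho]-\ln4:\ \int f\,d\varrho=x\Big\},\qquad I[\varrho]=-\iint\ln|T-T'|\,d\varrho\,d\varrho , \tag{1}$$

where $\varrho$ runs over probability measures on $[0,1]$. All our results concern (1), so they hold for every $\beta>0$, to leading order in $N$. The rate function and the free energy $J_f(p)=\min_x[\Psi_f(x)+px]$ determine each other. The minimizing measure is unique for each $p$, so $J_f$ is continuously differentiable. We call $x_f(p)=J_f'(p)$ the *response curve*. The mean is $\bar x=x_f(0)=\int f\,d\omega$, where $d\omega=dT/(\pi\sqrt{T(1-T)})$.

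Vivo, Majumdar and Bohigas [3,4] found

$$\Psi_G(x)=\begin{cases}\frac12-\ln(4x), & 0<x\le\frac14,\\ 8(x-\frac12)^2, & \frac14\le x\le\frac34,\\ \frac12-\ln[4(1-x)], & \frac34\le x<1,\end{cases} \tag{2}$$

and also treated the shot noise and the integer moments. Later work covered the Andreev conductance [5] and the joint law of $G$ and $P$ [6]. The far tails at finite $N$ are given in [7], and the third-order transitions are reviewed in [8]. These works go from a statistic to its distribution.

Two features of the formulas in [3] invite the opposite question. First, $\Psi_P(x)=\frac12\Psi_G(4x)$, although the two Coulomb gases pass through different phases. Second, the logarithms in (2) hold on whole intervals, and not just asymptotically at the edges. We say that $f$ has an *exact lower tail* if, for some constants $A,\kappa$ and $\delta>0$,

$$\Psi_f(x)=A-\kappa\ln(x-f_{\min})\qquad\text{for } f_{\min}<x<f_{\min}+\delta , \tag{3}$$

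where $f_{\min}$ is the minimum of $f$ on $[0,1]$. This is a pure power law with exponent $\kappa\beta N^2/2$. An exact upper tail of $f$ is an exact lower tail of $-f$.

In this Letter we ask which statistics share these features, when $\Psi_f$ determines $f$, and which functions can occur as $\Psi_f$. Let $C_k$ be the Chebyshev polynomials of $[0,1]$, defined by $C_k(\sin^2\vartheta)=\sin^2k\vartheta$, so that $C_1=T$ and $C_2=4T(1-T)$. We prove four results.

**(I)** *A real polynomial $f$ of degree $d\ge1$ has an exact lower tail if and only if*

$$f-f_{\min}=a\,Q^r,\qquad Q=T^{e_0}(1-T)^{e_1}\prod_j(T-\xi_j)^2, \tag{4}$$

*with $a>0$, an integer $r\ge1$, $e_0,e_1\in\{0,1\}$ and distinct $\xi_j\in(0,1)$. In that case $\kappa=1/d$. Both tails are exact if and only if $f$ is an affine function of $C_d$, and $\Psi_{C_d}=\Psi_G/d$.*

For example, the third current cumulant $T(1-T)(1-2T)$ has no exact tail. The fourth, which equals $\frac1{24}-6[T(1-T)-\frac1{12}]^2$, has only an exact upper one.

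**(II)** *Let $f$ be continuous, monotone, and either convex or concave. If $\tilde f$ is any continuous function with $\Psi_{\tilde f}=\Psi_f$, then $\tilde f(T)\equiv f(T)$ or $\tilde f(T)\equiv f(1-T)$.*

This covers the conductance and all moments $\sum_iT_i^n$. Some hypothesis on $f$ is needed, since $P$ and $N/4-P$ have the same rate function.

**(III)** *For continuous $f$, the response curve is bounded, continuous, convex for $p\ge0$ and concave for $p\le0$. Conversely, every function $x(p)$ with these properties is a uniform limit on $\mathbb R$ of response curves of polynomials. If $x$ is also affine on some interval $[0,p_0]$ with $p_0>0$, then some continuous $f$ has $x_f(p)=x(p)$ for all $p\ge0$.*

Since $-\Psi_f'$ is the inverse function of $x_f$, the curvature of a rate function never decreases away from the mean. Up to approximation, this is the only constraint on its shape. A corner in $x(p)$ is allowed, so a continuous statistic can have a second-order transition.

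**(IV)** *Let $f$ be continuous, and let $\Psi_f$ be exactly quadratic on $[x_-,x_+]$, where $x_-<\bar x<x_+$. Put $\alpha=(x_+-\bar x)/(x_+-x_-)$. Then*

$$\Psi_f(x_-)\le\frac{2}{\pi^2\alpha^2}\sum_{n\ge1}\frac{\sin^2\pi n\alpha}{n^3}. \tag{5}$$

*For every $\alpha\in(0,1)$, equality holds for some continuous $f$.*

A Gaussian core that is symmetric about the mean therefore cannot extend beyond the level $\Psi=7\zeta(3)/\pi^2=0.852\ldots$. The conductance reaches $1/2$ and the shot noise $1/4$.

To our knowledge these inverse questions have not been treated before. Our starting point, Eq. (8) below, is the formula of Buyarov and Rakhmanov [9]. It has been applied to the direct problem in [10,11], and the first sentence of (III) follows quickly from it. Result (I) may be compared with the classification of rational isochronous wells in mechanics [12].

We first set up the electrostatics, keeping the field fixed and varying the total charge $m=2/p>0$. Let $\mu_m$ minimize $I[\mu]+2\int f\,d\mu$ among positive measures of mass $m$ on $[0,1]$. The minimum is

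$$E(m)=m^2\,[J_f(2/m)+\ln4]. \tag{6}$$

We use the following standard facts [13]. For a suitable constant $c_m$, the function

$$V_m(z)=c_m+\int\ln|z-T|\,d\mu_m(T)$$

is continuous on $\mathbb C$ and satisfies $V_m\le f$ on $[0,1]$, with equality on the support of $\mu_m$. These equilibrium conditions characterize $\mu_m$. By the maximum principle, $V_m$ is the largest subharmonic function that is at most $f$ on $[0,1]$ and at most $m\ln|z|+O(1)$ at infinity.

It follows that $f_{\min}\le V_m\le V_{m'}$ for $m<m'$. Hence the compact sets $\Sigma_m=\{T\in[0,1]:V_m(T)=f(T)\}$ increase with $m$ and contain every minimum point of $f$. For a compact set $\Sigma$, let $\operatorname{cap}\Sigma$ be its capacity and $\omega_\Sigma$ its equilibrium probability measure without field. Let $g_\Sigma$ be the Green function of its complement with pole at infinity, extended by zero on $\Sigma$. We define the *profile*

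$$\gamma(m)=-\ln(4\operatorname{cap}\Sigma_m),$$

which is nonnegative and nonincreasing.

The quotient $(V_{m'}-V_m)/(m'-m)$ is nonnegative and equals $\ln|z|+O(1)$ at infinity. It vanishes on $\Sigma_m$, is subharmonic off $\Sigma_m$, and is harmonic off $\Sigma_{m'}$. The maximum principle gives

$$g_{\Sigma_{m'}}\le\frac{V_{m'}-V_m}{m'-m}\le g_{\Sigma_m}. \tag{7}$$

As $m\to0$, $V_m$ decreases to a subharmonic function of growth $o(\ln|z|)$. This function is constant, and the constant is $f_{\min}$. As $m\to\infty$, $V_m\to f$ on $[0,1]$. Indeed, if $\Pi$ is a polynomial with $e^{f-\varepsilon}\le\Pi\le e^f$ there, then $V_m\ge\ln|\Pi|$ for $m\ge\deg\Pi$. Summing (7) over fine partitions now yields

$$V_m=f_{\min}+\int_0^m g_{\Sigma_s}\,ds,\qquad \mu_m=\int_0^m\omega_{\Sigma_s}\,ds,\qquad f=f_{\min}+\int_0^\infty g_{\Sigma_s}\,ds, \tag{8}$$

the last identity holding on $[0,1]$. The limit $z\to\infty$ of (7) gives in the same way

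$$c_m=f_{\min}-\int_0^m\ln\operatorname{cap}\Sigma_s\,ds. \tag{9}$$

Since $\int g_{\Sigma_s}d\omega=\gamma(s)$, we have $\int_0^\infty\gamma=\bar x-f_{\min}$, and $\gamma(s)=0$ only if $\Sigma_s=[0,1]$.

Integrating $V_m=f$ against $\mu_m$ shows that $E=mc_m+m\,x_f(2/m)$. Differentiating (6) then gives $E'=2c_m$. As $E(0^+)=0$, we obtain for $p>0$

$$\begin{aligned}J_f(p)&=pf_{\min}+\int_0^{2/p}\Big(p-\frac{p^2s}{2}\Big)\gamma(s)\,ds,\\ x_f(p)&=f_{\min}+\int_0^\infty s\Big(1-\frac{ps}2\Big)_+|d\gamma(s)|.\end{aligned} \tag{10}$$

Negative $p$ is covered by $J_f(-p)=J_{-f}(p)$. In particular, $\Psi_f$ determines $f_{\min}=x_f(\infty)$ and $f_{\max}=x_f(-\infty)$. It also determines $\gamma=E''/2-\ln4$ almost everywhere.

We shall also use the classical pull-back of potentials by a polynomial. Let $Q$ have degree $k$ and leading coefficient $q_k$, and let it map $[0,1]$ into itself. Suppose that all complex preimages of the support of $\mu_m$ lie in $[0,1]$. Then $V_m\circ Q$ satisfies the equilibrium conditions for the field $f\circ Q$ and the mass $km$, so

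$$c_{km}^{\,f\circ Q}=c_m^{\,f}+m\ln|q_k|. \tag{11}$$

For $Q=C_k$ the hypothesis holds for every $m$, and $|q_k|=4^{k-1}$. Integrating (11) for $f$ and for $-f$, and using (6), we get

$$J_{f\circ C_k}(p)=k^{-1}J_f(kp),\qquad \Psi_{f\circ C_k}=k^{-1}\Psi_f. \tag{12}$$

The case $k=2$ explains the relation between $\Psi_P$ and $\Psi_G$. For the classical compact groups, Rains found a related decomposition at finite $N$ [14].

We now prove (I), with $f_{\min}=0$. Let $\xi_1,\dots,\xi_n$ be all the zeros of $f$ in $[0,1]$, including any at the walls $T=0,1$. Write $f\sim a_j|T-\xi_j|^{\nu_j}$ near $\xi_j$, and put $k=\sum_j\nu_j\le d$. Set $r_j=\nu_j$ at a wall and $r_j=\nu_j/2$ in the interior. By Legendre duality and (6), property (3) is equivalent to

$$E(m)=m^2[\kappa\ln(1/m)+A']\qquad\text{for all small }m, \tag{13}$$

with some constant $A'$.

Consider first a single well, that is, a unit charge in a field $\phi(y)$ on the line or on the half-line $y\ge0$. We recall the one-interval solution [13]. Let $\langle\cdot\rangle$ denote the average over $y'$ with the arcsine law of $[y_-,y_+]$. On the line, the endpoints solve $\langle\phi'(y')\rangle=0$ and $\langle y'\phi'(y')\rangle=1$, and the density is

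$$\frac{h(y)}\pi\sqrt{(y_+-y)(y-y_-)},\qquad h(y)=\Big\langle\frac{\phi'(y)-\phi'(y')}{y-y'}\Big\rangle .$$

On the half-line, $y_-=0$ and the first endpoint equation is dropped. The square root becomes $\sqrt{(y_+-y)/y}$, and $y\phi'(y)$ replaces $\phi'(y)$ in $h$. In both cases the effective potential, meaning the field minus the integral of $\ln|y-y'|$ against the charge, is constant on the support. Off the support, its outward derivative is $h$ times the modulus of the same square root.

Take $\phi=a_jy^{\nu_j}$, on the line for an interior zero and on the half-line for a wall. Then $h$ is positive on the whole line or half-line. In the variables centre and half-length, the Jacobian of the endpoint equations is diagonal, with positive entries $\langle\phi''\rangle$ and $\nu_j/y_+$. On the half-line the single derivative is $\nu_j/y_+$. If the charge is $m_j$ instead of $1$, the support has capacity $\big[m_j/\big(a_j\nu_j\binom{2r_j}{r_j}\big)\big]^{1/\nu_j}$. By (9), the equilibrium constant of the isolated well is therefore

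$$\frac{m_j}{\nu_j}\bigg[1+\ln\frac{a_j\nu_j\binom{2r_j}{r_j}}{m_j}\bigg]. \tag{14}$$

This already shows that (4) is sufficient. The polynomial $Q$ in (4) maps $[0,1]$ into itself, and for small $y\ge0$ all roots of $Q=y$ lie in $[0,1]$. Applying (11) to the field $ay^r$ and using (14), we find $c_m=m[d^{-1}\ln(1/m)+\text{const}]$ for small $m$. This gives (13) with $\kappa=1/d$.

Necessity takes four steps. The first is to describe $\mu_m$ for small $m$, without yet assuming (13). Give the well at $\xi_j$ the charge $m_j=m\epsilon_j$, where $\sum_j\epsilon_j=1$ and $\epsilon$ is close to the vector $\epsilon^*_j=\nu_j/k$. Use the local coordinates $T_j(y)=\xi_j\pm m_j^{1/\nu_j}y$, with the minus sign only if $\xi_j=1$. Put

$$L=\prod_j\nu_j,\qquad m=\tau^L,\qquad \lambda=1/\ln(1/m).$$

Each $m_j^{1/\nu_j}$ is then analytic in $(\epsilon,\tau)$. Fix $y_0$ larger than three times every endpoint $y_+$ of the unit-charge wells, and such that $a_jy_0^{\nu_j}>8k$ for all $j$.

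We work in the Banach space of bounded analytic functions on the disc $|y|<2y_0$. By the implicit function theorem, every $\phi_j$ near $a_jy^{\nu_j}$ has a one-interval solution $\sigma_j$ whose endpoints and factor $h$ depend analytically on $\phi_j$. For real $\phi_j$, $h$ stays positive at the allowed real points with $|y|\le y_0$. Each well is in equilibrium with $f$ and with the other wells when

$$\phi_j(y)=\frac{f(T_j(y))}{m_j}-\sum_{i\ne j}\frac{\epsilon_i}{\epsilon_j}\int\ln\frac{T_j(y)-T_i(y')}{\xi_j-\xi_i}\,d\sigma_i(y').$$

The right side is analytic in $(\epsilon,\tau,\phi_1,\dots,\phi_n)$. At $\tau=0$ it equals $a_jy^{\nu_j}$, whatever the $\phi_i$ are. So the system has a solution analytic in $(\epsilon,\tau)$ near $(\epsilon^*,0)$.

For small $\tau>0$, the images of the $m_j\sigma_j$ add up to a trial measure $\mu^\epsilon$ of mass $m$ on $[0,1]$. Its energy, and its effective potential on the $j$th interval, are respectively

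$$m^2\Big[\lambda^{-1}\sum_j\frac{\epsilon_j^2}{\nu_j}+B(\epsilon,\tau)\Big]\qquad\text{and}\qquad m\Big[\lambda^{-1}\frac{\epsilon_j}{\nu_j}+B_j(\epsilon,\tau)\Big]. \tag{15}$$

The terms in $\lambda^{-1}$ come from rescaling the self-interactions, and $B$ and $B_j$ are analytic. At $\tau=0$ the other wells act as point charges, so (14) gives

$$kB_j(\epsilon^*,0)=1+\ln\Big[k\,a_j\binom{2r_j}{r_j}\Big]-\sum_{i\ne j}\nu_i\ln|\xi_j-\xi_i|. \tag{16}$$

Another use of the implicit function theorem gives $\epsilon(m)\to\epsilon^*$ for which $\epsilon_j/\nu_j+\lambda B_j$ is independent of $j$. The effective potential then has a common value on all $n$ intervals. We check that it is strictly larger at all other points of $[0,1]$. For $|y|\le y_0$ this follows from $h>0$. For $y_0m_j^{1/\nu_j}\le|T-\xi_j|\le\delta_0$, with $\delta_0$ small and fixed,

$$(T-\xi_j)f'(T)\ge\tfrac12a_j\nu_jy_0^{\nu_j}m_j>2m\ge\Big|\int\frac{T-\xi_j}{T-T'}\,d\mu^\epsilon(T')\Big|,$$

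because the support is at distance at least $|T-\xi_j|/2$ from $T$. Thus the effective potential keeps increasing away from $\xi_j$. At the remaining points it is at least $f$, which is bounded away from zero there, while the common value tends to zero. Hence $\mu_m=\mu^{\epsilon(m)}$, and $\Sigma_m$ is the union of the $n$ intervals.

The second step shows that an exact tail freezes the charge fractions. Treat $\lambda$ and $\tau$ as small independent variables. The function $\sum_j\epsilon_j^2/\nu_j+\lambda B(\epsilon,\tau)$ is strictly convex near $\epsilon^*$. It has a unique minimizer there, and its minimum $H(\lambda,\tau)$ is analytic, with

$$H(0,\tau)=1/k,\qquad \partial_\lambda H(0,\tau)=B(\epsilon^*,\tau).$$

On the curve $\tau=e^{-1/(L\lambda)}$ the minimizer is $\epsilon(m)$, since $\mu_m$ has the least energy of all the trial measures. So (13) says that $H=\kappa+A'\lambda$ on this curve.

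Expand $H-\kappa-A'\lambda=\sum_iH_i(\lambda)\tau^i$. The first nonzero $H_i$ would be $O(e^{-1/(L\lambda)})$ as $\lambda\downarrow0$, which is impossible for a nonzero analytic function. Thus $H=\kappa+A'\lambda$ identically, which gives $\kappa=1/k$ and $B(\epsilon^*,\tau)=A'$. But then $\epsilon^*$ itself attains the minimum, and so $\epsilon(m)=\epsilon^*$ for all small $m$.

This has two consequences. The numbers (16) do not depend on $j$. Also, by (8), $\omega_{\Sigma_m}$ gives mass $\nu_j/k$ to the $j$th interval for almost every small $m$. Moreover, (9) and (13) give, for some $K>0$,

$$(\operatorname{cap}\Sigma_m)^k=Km,\qquad c_m=-m\ln\operatorname{cap}\Sigma_m+m/k. \tag{17}$$

The third step turns these facts into polynomial identities. Fix such an $m$. Let $D$ be the monic polynomial of degree $2n$ vanishing at the endpoints of $\Sigma_m$. Write $D=D_0D_1$, where $D_0$ contains the endpoints at the walls and does not depend on $m$. Put

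$$W(z)=\int\ln(z-T)\,d\mu_m,\qquad \Omega(z)=\int\ln(z-T)\,d\omega_{\Sigma_m}.$$

As for any union of $n$ intervals, $\Omega'=q/\sqrt D$ with $q$ monic of degree $n-1$.

Because the masses are $\nu_j/k$, the function $w=e^{k\Omega}$ is single-valued off $\Sigma_m$. This leads to the classical Pell–Abel equation [15], as follows. The two boundary values of $w$ on $\Sigma_m$ are complex conjugate, with product $K^2m^2$. Hence $R=w+K^2m^2/w$ and $U=(w-K^2m^2/w)/\sqrt D$ have no jumps, and their singularities at the endpoints are removable. They are monic polynomials of degrees $k$ and $k-n$, and

$$R^2-U^2D=4K^2m^2,\qquad R'=kqU. \tag{18}$$

Next, $\mu_m-m\omega_{\Sigma_m}$ has zero mass on each interval. So $W-m\Omega$ is single-valued, bounded, and $O(1/z)$ at infinity. By (17), the function $Y=f-m/k-(W-m\Omega)$ has zero real part on $\Sigma_m$, and its two boundary values are therefore opposite. Thus $Y=M\sqrt D$, where $M$ is a polynomial of degree $d-n$ with the same leading coefficient $f_d$ as $f$.

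The density of $\mu_m$ vanishes like a square root at the roots of $D_1$, so $Y'-m\Omega'=f'-W'$ is bounded there. The behaviour of $Y$ at infinity and at these roots gives

$$\deg\big[M^2D-(f-m/k)^2\big]<d,\qquad D_1\ \text{divides}\ MD'-2mq. \tag{19}$$

The fourth step sends $m$ to infinity, far outside the range in which (18) and (19) were derived. Regard them as polynomial equations for $m$ and for the complex coefficients of the monic polynomials $D_1,q,R,U,M/f_d$, with the degrees fixed. By Chevalley's theorem, the projection of a complex algebraic set onto a coordinate line is finite or has finite complement. We have solutions for infinitely many $m$, so there is a sequence of solutions with $|m|\to\infty$.

For each of them, let $\Lambda$ be the maximum of $|m|^{1/k}$ and the moduli of the roots of the five polynomials. Divide all roots, including those of $D_0$, by $\Lambda$. Pass to a convergent subsequence, and mark the limits by tildes, with $\tilde m=\lim m/\Lambda^k$. By construction, either $|\tilde m|=1$ or one of the limit polynomials has a root of modulus one.

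Suppose that $d>k$. Then $m/\Lambda^d\to0$, and $\tilde D_0$ is a power of $z$. With $Z=\tilde M^2\tilde D$, the relations (19) become

$$\deg\big[Z-f_d^2z^{2d}\big]<d,\qquad \tilde D_1\ \text{divides}\ \tilde M\tilde D'.$$

A simple nonzero root of $\tilde D$ is therefore a root of $\tilde M$. So every nonzero root of $Z$ is multiple.

We now count zeros, as in the proof of the Mason–Stothers theorem [16]. The polynomial $zZ'-2dZ$ has degree less than $d$. At a root of $Z$ of multiplicity $s$, whether zero or not, it vanishes to order at least $s/2$. It thus has at least $d$ zeros and vanishes identically. Consequently $Z=f_d^2z^{2d}$, so $\tilde D=z^{2n}$ and $\tilde M$ is a monomial.

The first equation in (18) now reads

$$(\tilde R-z^n\tilde U)(\tilde R+z^n\tilde U)=4K^2\tilde m^2 .$$

The second factor has degree $k\ge1$, so $\tilde m=0$ and $\tilde R=z^n\tilde U$. A nonzero root of $\tilde R$ would have the same multiplicity in $\tilde U$, which is impossible because $\tilde U$ divides $\tilde R'$. So $\tilde R$, $\tilde U$ and $\tilde q$ are monomials too. This contradicts the choice of $\Lambda$.

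We conclude that $d=k$, so all complex zeros of $f$ lie in $[0,1]$. Then $a_j=|f_d|\prod_{i\ne j}|\xi_j-\xi_i|^{\nu_i}$, and (16) reduces to $1+\ln\big[k|f_d|\binom{2r_j}{r_j}\big]$. This is independent of $j$ only if all $r_j$ are equal, which proves (4).

Finally, suppose both tails are exact, and normalize the range of $f$ to $[0,1]$. All $2d$ roots of $f(1-f)$ lie in $[0,1]$. Let $\ell$ of them be distinct, with $e\le2$ at the walls. Interior roots are multiple, so $\ell\le d+e/2$. On the other hand, $f'$ has at least $2d-\ell$ roots, so $\ell\ge d+1$. Hence both walls are simple roots, and the other roots are double and are exactly the roots of $f'$. Comparing leading coefficients,

$$T(1-T)f'^{\,2}=d^2f(1-f).$$

With $T=\sin^2\vartheta$, the nonconstant analytic solutions with $f(0)\in\{0,1\}$ are $1-2f=\pm\cos2d\vartheta$. So $f=C_d$ or $f=1-C_d$. The converse follows from (2) and (12), and the proof of (I) is complete.

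We turn to (II), which rests on an extremal property of intervals attached to a wall. Let $\Sigma\subset[0,1]$ be compact, with $4\operatorname{cap}\Sigma=b\in(0,1)$. We claim that for $T\in[0,1]$

$$g_\Sigma(T)\le g_{[0,b]}(1)=2\operatorname{arccosh}b^{-1/2}. \tag{20}$$

Moreover, equality forces, up to reflection of the box, $T=1$ and $g_\Sigma=g_{[0,b]}$ off $[0,1]$.

This is a form of Pick's estimate for bounded univalent functions [17]. The map $z(\zeta)=(1+\zeta)^2/(4\zeta)$ sends the unit disc onto the complement of $[0,1]$. Writing the points of $\Sigma$ as $\cos^2(\theta/2)$, define

$$\varphi(\zeta)=b\,\zeta\exp\Big(-\int\ln\big[(1-\zeta e^{i\theta})(1-\zeta e^{-i\theta})\big]\,d\omega_\Sigma\Big).$$

Then $|\varphi(\zeta)|=e^{-g_\Sigma(z(\zeta))}<1$. Also $\zeta\varphi'/\varphi$ is an average of the functions $(1+\zeta e^{\pm i\theta})/(1-\zeta e^{\pm i\theta})$, which have positive real part. So $\varphi$ is starlike, and in particular univalent.

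For $T\in\Sigma$ there is nothing to prove. For $T\notin\Sigma$, letting $z\to T$ produces a value $\rho\eta$ omitted by $\varphi$, with $|\eta|=1$ and $\rho=e^{-g_\Sigma(T)}<1$. Put $\mathcal K(\zeta)=\zeta/(1+\bar\eta\zeta)^2$. The univalent function $\mathcal K\circ\varphi$ has derivative $b$ at the origin and omits $\eta\rho/(1+\rho)^2$. Koebe's one-quarter theorem gives $\rho/(1+\rho)^2\ge b/4$, which is (20).

Equality in Koebe's theorem requires $\mathcal K\circ\varphi=b\mathcal K$. The second Taylor coefficient of $\varphi$ is then $2\bar\eta b(b-1)$. It is real, so $\eta=\pm1$. For $\eta=1$ we get $z(\varphi(\zeta))=z(\zeta)/b$, that is, $g_\Sigma=g_{[0,b]}$ off $[0,1]$, and hence $T=1$. The case $\eta=-1$ is the mirror image.

Evaluate (8) at a maximum point of $f$ and use (20). For every continuous $f$, this bounds the range in terms of the lower half of the rate function:

$$f_{\max}-f_{\min}\le2\int_0^\infty\operatorname{arccosh}e^{\gamma(s)/2}\,ds. \tag{21}$$

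Suppose equality holds and $f$ is not constant. Then (20) is an equality at that same point for almost every $s$ with $\gamma(s)>0$. After at most one reflection, (8) therefore gives $V_m=f_{\min}+\int_0^mg_{[0,e^{-\gamma(s)}]}\,ds$ off $[0,1]$, and by continuity everywhere. Letting $m\to\infty$ yields the inversion formula

$$f(T)=f_{\min}+2\int_0^\infty\operatorname{arccosh}\sqrt{\max\big(1,Te^{\gamma(s)}\big)}\;ds. \tag{22}$$

Now let $f$ be convex and nondecreasing, so that $0\in\Sigma_m$. In a gap between two points of $\Sigma_m$, the function $f-V_m$ would be convex, positive inside and zero at both ends, which is impossible. So each $\Sigma_m$ is an interval $[0,b]$, and equality holds in (21). Both sides of (21) depend only on the rate function. Equality therefore holds for $\tilde f$ as well, and $\tilde f$ is given by (22) up to reflection. The other cases follow from $T\to1-T$ and $f\to-f$, which proves (II).

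Together with (12), this also identifies the shot noise within its symmetry class. A continuous $f$ with $f(T)=f(1-T)$ has the form $\phi\circ C_2$. If $\Psi_f=\Psi_P$, then $\phi$ has the rate function of $T/4$. Hence $f=T(1-T)$ or $f=\frac14-T(1-T)$.

We next prove (III). Its first sentence follows from (10), applied to $f$ and to $-f$. Conversely, a bounded continuous convex function on $[0,\infty)$ can be written as $x(p)=x(\infty)+\int(p'-p)_+\,x''(dp')$. With $s=2/p'$ this has the form (10), for an integrable nonincreasing $\gamma\ge0$. If $x$ is affine on $[0,p_0]$, then $\gamma$ vanishes beyond $2/p_0$.

In that case define $f$ by (22), with $f_{\min}=x(\infty)$. The integrand is $g_{[0,b]}(T)$ with $b=e^{-\gamma(s)}$, and

$$0\le g_{[0,b]}(T)-\ln_+(T/b)\le\ln4, \tag{23}$$

so $f$ is continuous by dominated convergence. The function $f_{\min}+\int_0^mg_{[0,e^{-\gamma(s)}]}\,ds$ satisfies the equilibrium conditions for this $f$ and the mass $m$. By (9), $f$ has the profile $\gamma$, and so $x_f=x$ for $p\ge0$.

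To match both halves of $x$ at once, we build them at opposite walls and use (12) to suppress their interaction. We may assume $x(0)=0$. After uniform approximation by a polygonal line, we may also assume that $x(p)$ and $-x(-p)$, for $p\ge0$, correspond to bounded profiles $\gamma_+$ and $\gamma_-$ of bounded support. Put $J(p)=\int_0^px$, and for integers $k\ge1$ define

$$u_k^\pm(T)=\int_0^\infty\Big[\frac1k\,g_{[0,e^{-k\gamma_\pm(s)}]}(T)-\gamma_\pm(s)\Big]ds,\qquad F_k(T)=u_k^+(T)-u_k^-(1-T).$$

The function $u_k^+$ is (22) with minimum $x(\infty)$ and profile $k\gamma_+(ks)$. So (10) gives $J_{u_k^+}(kp)=kJ(p)$ for $p\ge0$.

Both $u_k^\pm$ are nondecreasing, and by (23) they are $O(1/k)$ on $[\frac12,1]$. Therefore, uniformly on $[0,1]$,

$$F_k(T)\ge u_k^+(T)-O(1/k),\qquad F_k(T/2)\le u_k^+(T)+O(1/k).$$

Contracting a probability measure by $T\to T/2$ raises $I$ by $\ln2$. It follows that $|J_{F_k}(kp)-kJ(p)|\le\ln2+O(p)$ for $p\ge0$, and also that $\min F_k\to x(\infty)$. The same argument applied to $-F_k(1-T)$ covers $p\le0$ and shows that $\max F_k\to x(-\infty)$.

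By (12), $J_{F_k\circ C_k}\to J$ pointwise on $\mathbb R$. This remains true if $F_k\circ C_k$ is replaced by a polynomial within uniform distance $1/k$. By concavity, the response curves converge pointwise to $x$. They are monotone, their limits at $\pm\infty$ converge to those of $x$, and $x$ is continuous. The convergence is therefore uniform, which proves (III).

It remains to prove (IV). On the core we have $\Psi_f=(x-\bar x)^2/(2v)$ for some $v>0$. Thus $J_f=p\bar x-vp^2/2$ for $-p_+\le p\le p_-$, where $p_\pm=|x_\pm-\bar x|/v$. By (6) and (9), $\gamma(s)=0$ for $s>2/p_-$. Then (8) shows that $V_m=f$ on all of $[0,1]$ at $m=2/p_-$. The same holds for $-f$ at $m=2/p_+$. The minimizers $\varrho_\pm$ of (1) at $x_\pm$ therefore satisfy

$$\int\ln|T-T'|\,d\varrho_\pm(T')=\mp\tfrac12p_\pm f(T)+\text{const},\qquad 0\le T\le1 .$$

Since $\alpha=p_+/(p_++p_-)$, the measure $\alpha\varrho_-+(1-\alpha)\varrho_+$ has constant potential on $[0,1]$, and so it equals $\omega$. Hence $\alpha\varrho_-=\chi\,\omega$, where $0\le\chi\le1$ and $\int\chi\,d\omega=\alpha$. Put $T=\cos^2(\theta/2)$ and view $\chi$ as an even function on the circle, with Fourier coefficients $\hat\chi_n$. Then

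$$\alpha^2\Psi_f(x_-)=-\iint\ln|e^{i\theta}-e^{i\theta'}|\,\chi(\theta)\chi(\theta')\frac{d\theta\,d\theta'}{4\pi^2}=\sum_{n\ge1}\frac2n|\hat\chi_n|^2 .$$

This functional is convex and weakly continuous on the set of all $\chi$ with $0\le\chi\le1$ and mean $\alpha$. Its maximum is therefore attained at an extreme point, that is, at an indicator function. By the rearrangement inequality on the circle [18], an arc maximizes, among sets of given measure, the double integral of a kernel that decreases with distance. For an arc, $|\hat\chi_n|=|\sin\pi n\alpha|/(\pi n)$, which gives (5).

For equality, let $\varrho_-$ be the normalized restriction of $\omega$ to $|\theta|<\pi\alpha$, and take

$$f(T)=\int\ln|T-T'|\,d\varrho_-(T')=-\ln4-\frac2{\pi\alpha}\sum_{n\ge1}\frac{\sin\pi n\alpha}{n^2}\cos n\theta .$$

For $-2\alpha/(1-\alpha)\le p\le2$, the measure $\omega+\frac p2(\varrho_--\omega)$ is positive and has potential $\frac p2f+\text{const}$ on $[0,1]$. It is therefore the minimizer, and $J_f$ is quadratic on this range. The resulting core has the prescribed $\alpha$, and its left end is realized by $\varrho_-$. This proves (IV).

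To conclude, the common shape of the conductance and shot noise distributions is exceptional. Among polynomial statistics it belongs to the Chebyshev family alone, and the two exact tails already force it. The conductance can be recognized from its rate function among all continuous statistics, up to $T\to1-T$. Two questions remain open. We do not know whether the Chebyshev characterization extends from polynomials to all real-analytic $f$. Also, (III) describes only the closure of the set of response curves. By (IV) the set itself is strictly smaller, and we have not characterized it.
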